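# The Cost of Testing Modified ε-KKT Points in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta, Deb, Tulshyan and Arora proposed to terminate an optimization algorithm when its iterate is a modified ε-KKT point. We determine the cost of checking this condition, in its non-smooth form, for convex Lipschitz problems with a uniform Slater condition. Fix the number $n\ge2$ of variables, the number $m\ge1$ of constraints and a factor $K>1$. Distinguishing modified $\epsilon$-KKT points from points that are not modified $K\epsilon$-KKT points takes $\Theta(\epsilon^{-\min\{m,n-1\}/4})$ calls to a first-order oracle, with or without randomization. For a general rejection level $\epsilon'\ge K\epsilon$ and $m<n$, the cost is $\Theta((\sqrt\epsilon/\epsilon')^{m/2}+\log(1/\epsilon'))$. For $m\ge n$ the same expression, with $n-1$ in place of $m$, is correct up to a logarithmic factor. We also show that, when $n$ and $m$ may grow, the associated KKT-proximity measure is NP-hard to approximate within any constant factor for convex piecewise affine objectives under sign constraints.

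## 1 Introduction

A termination condition is useful only if it can be checked at a reasonable cost. Dutta, Deb, Tulshyan and Arora [6] observed that the residual of the Karush-Kuhn-Tucker (KKT) conditions can jump near a solution, and they introduced modified ε-KKT points as a remedy. In their definition the subgradients may be taken at a point near the iterate, while a relaxed complementary slackness condition is imposed at the iterate itself. The least admissible ε is their KKT-proximity measure. For smooth problems they take the nearby point to be the iterate, and one evaluation of the gradients then determines the measure. For non-smooth problems the nearby point is an unknown of an auxiliary optimization problem [6, Section 3.5], whose cost they do not analyze.

Convex problems would seem to be the easy case. Under Slater's condition every feasible ε-minimum is a modified ε-KKT point [6, Theorem 3.5]. In fixed dimension, with a Slater point and a solution in a known ball, cutting-plane methods therefore *find* such a point with $O(\log(1/\epsilon))$ first-order evaluations [14].

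In this paper we show that *recognizing* such a point can be exponentially more expensive. For convex Lipschitz problems with $n\ge 2$ variables, $m\ge1$ constraints and a uniform Slater condition, a test that is accurate to a fixed factor needs order $\epsilon^{-\min\{m,n-1\}/4}$ evaluations, and this many suffice. The lower bound holds even if an exact solution of the problem is supplied. We also allow the test to answer arbitrarily when the measure lies between $\epsilon$ and $\epsilon^\alpha$. The cost is then logarithmic for $0<\alpha\le1/2$ and grows as a power of $1/\epsilon$ for $1/2<\alpha<1$.

Section 2 gives the definitions and the main theorem. Section 3 proves the lower bounds and the NP-hardness result. Section 4 constructs the matching tests. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2 Modified ε-KKT Points and Termination Tests

### 2.1 The KKT-Proximity Measure

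We consider the problem (P):

$$\text{Minimize } f(y)\quad\text{subject to } g_i(y)\le0,\quad i=1,\dots,m,$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are convex. Norms are Euclidean unless marked otherwise.

**Definition 2.1** ([6, Definition 3.3]). *A feasible point $x$ is a modified $\epsilon$-KKT point if there are $\hat x\in\mathbb R^n$, $u\in\mathbb R^m_+$ and $v\in\partial f(\hat x)+\sum_iu_i\partial g_i(\hat x)$ with*

$$\|\hat x-x\|\le\sqrt\epsilon,\qquad\|v\|\le\sqrt\epsilon,\qquad\sum_iu_ig_i(x)\ge-\epsilon.$$

We call $(\hat x,u,v)$ a *witness*. The KKT-proximity measure $\mu(x)$ is the infimum of all $\epsilon>0$ for which a witness exists. By a translation, the point under test will always be $x=0$.

### 2.2 Tests and Their Cost

Fix $n\ge2$, $m\ge1$ and $M\ge\sqrt n$. The class $\mathcal P$ consists of the problems (P) such that

1. $f$ and all $g_i$ are convex and $M$-Lipschitz, and $0$ is feasible;
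2. some $x^\circ$ with $\|x^\circ\|\le M$ satisfies $g_i(x^\circ)\le-1/M$ for all $i$.

A *call* at $y$ returns the value and one subgradient at $y$ of each of $f,g_1,\dots,g_m$.

**Definition 2.2.** *An $(\epsilon,\epsilon')$-test is an algorithm that, for every problem in $\mathcal P$ and every choice of returned subgradients, accepts if $0$ is a modified $\epsilon$-KKT point and rejects if $0$ is not a modified $\epsilon'$-KKT point. A randomized test may err with probability at most $1/3$. The cost of a test is its maximum number of calls.*

As usual in oracle complexity, computation between calls is free. Any method that approximates $\mu(0)$ within a factor smaller than $\epsilon'/\epsilon$ yields a test. Throughout we write

$$\delta=\sqrt\epsilon,\qquad\Delta=\sqrt{\epsilon'},\qquad\Lambda=\frac{\sqrt\epsilon}{\epsilon'}=\frac\delta{\Delta^2},\qquad k=\min\{m,n-1\}.$$

**Theorem 2.3.** *Fix $K>1$ and let $0<K\epsilon\le\epsilon'\le1/(4M^4)$. The following hold, with constants depending only on $n,m,M,K$.*

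*(a) Every randomized $(\epsilon,\epsilon')$-test has cost $\Omega(\Lambda^{k/2}+\log(1/\epsilon'))$.*

*(b) There is a deterministic test of cost $O(\Lambda^{m/2}+\log(1/\epsilon'))$.*

*(c) There is a deterministic test of cost $O((\epsilon')^{-(n-1)/4})$.*

*(d) There is a deterministic test of cost $O((1+\Lambda)^{(n-1)/2}\log(1/\epsilon'))$.*

Substituting $\epsilon'=K\epsilon$ and $\epsilon'=\epsilon^\alpha$ gives the following.

**Corollary 2.4.** *As $\epsilon\downarrow0$, the least cost of a deterministic or randomized test on $\mathcal P$ is*

1. *$\Theta(\epsilon^{-k/4})$ for $\epsilon'=K\epsilon$;*
2. *$\Theta(\log(1/\epsilon))$ for $\epsilon'=\epsilon^\alpha$ with fixed $0<\alpha\le1/2$;*
3. *$\Theta(\epsilon^{-k(2\alpha-1)/4})$ for $\epsilon'=\epsilon^\alpha$ with fixed $1/2<\alpha<1$, except that for $m\ge n$ our upper bound has an extra factor $\log(1/\epsilon)$.*

## 3 Lower Bounds

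### 3.1 A Hidden Witness

If a sign constraint is active at the iterate, its multiplier costs nothing in Definition 2.1. It can then cancel a large gradient anywhere near the iterate. We use this freedom to hide a witness in one of many disjoint regions.

**Theorem 3.1.** *Let $0<\epsilon<\epsilon'$, $\epsilon\le1$ and $\Lambda\ge512$. Every randomized $(\epsilon,\epsilon')$-test has cost at least*

$$\tfrac13(\Lambda/512)^{k/2}.$$

*This remains true if the constraints and an optimal solution are given in advance.*

**Proof:** Write $y=(z,w,y')\in\mathbb R^k\times\mathbb R\times\mathbb R^{n-k-1}$. Let $g_i(y)=-z_i$ for $i\le k$ and $g_i\equiv-1$ for $i>k$. The point with $z=(1,\dots,1)$ and all other coordinates zero serves as $x^\circ$. Put $a=\sqrt2\,\Delta$ and $h=2a\sqrt\delta$. Our assumptions give $a\le1$ and $h\le\delta/8$. Define

$$H(z)=\begin{cases}\|z\|^2/(2\delta),&\|z\|\le\delta,\\ \|z\|-\delta/2,&\|z\|>\delta,\end{cases}\qquad f_0(y)=H(z)+a\max\{w,-a\}.$$

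If $\|\hat x\|\le\Delta$, every subgradient of $f_0$ at $\hat x$ has $w$-component $a>\Delta$. No constraint involves $w$. Hence $0$ is not a modified $\epsilon'$-KKT point for $f_0$.

Choose a maximal set $z^1,\dots,z^N$ in $\{z\ge0:\|z\|\le\delta/2\}$ with mutual distances at least $2h$. The balls of radius $2h$ around these points cover that set. Comparing volumes, we get

$$N\ge\left(\frac{\delta}{8h}\right)^k=(\Lambda/512)^{k/2}.$$

Let $\ell_j(z)=H(z^j)+\langle z^j/\delta,z-z^j\rangle$ and $f_j(y)=\max\{f_0(y),\ell_j(z)\}$. All these objectives are convex and $\sqrt2$-Lipschitz, so the problems belong to $\mathcal P$. On the feasible set we have $f_0\ge-a^2$ and $\ell_j(z)\ge\ell_j(0)$. Thus $(0,-a,0)$ is optimal for every one of them.

At $\hat x=(z^j,0,0)$ we have $f_0(\hat x)=\ell_j(z^j)$, so $(z^j/\delta,0,0)\in\partial f_j(\hat x)$. Take $u_i=z^j_i/\delta$ for $i\le k$ and $u_i=0$ otherwise. Then $v=0$ is admissible, $\sum_iu_ig_i(0)=0$, and $\|\hat x\|\le\delta$. So $0$ is a modified $\epsilon$-KKT point for $f_j$.

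The convex function $H-\ell_j$ vanishes at $z^j$ and equals $h^2/(2\delta)=2a^2$ on the sphere $\|z-z^j\|=h$. It is therefore at least $2a^2$ outside this sphere. Since $f_0\ge H-a^2$, the functions $f_j$ and $f_0$ agree near every point outside the cylinder $\{y:\|z-z^j\|<h\}$. We let their oracles agree there too. These $N$ cylinders are disjoint.

Consider a test of cost $T$. For each value of its random seed, its run on $f_0$ enters at most $T$ cylinders, and it runs identically on $f_j$ unless it enters the $j$-th. For uniformly random $j$, the acceptance probabilities on $f_j$ and $f_0$ thus differ by at most $T/N$. They must differ by at least $1/3$. □

### 3.2 The Logarithmic Term

We next use a homogeneous version of the nested-interval construction of Nemirovski and Yudin [14]; see also [1].

**Theorem 3.2.** *If $0<\epsilon<\epsilon'\le1/16$, every randomized $(\epsilon,\epsilon')$-test has cost $\Omega(\log(1/\epsilon'))$.*

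**Proof:** Take $g_i\equiv-1$, and let the objective depend on two scalar coordinates $(z,w)$. The objectives $0$ and $z$ show that at least one call is needed. We may therefore assume that $\epsilon'$ is small. Let $J\ge1$ be the largest integer with $24^{-J}>\sqrt2\,\Delta$.

For $\sigma\in\{-1,1\}^J$ put $s_j=6^{-j}$, $r_j=4^{-j}$, $t_0=\gamma_0=0$, and

$$t_{j+1}=t_j+\tfrac12\sigma_{j+1}r_j,\qquad\gamma_{j+1}=\gamma_j+\tfrac34s_jr_j,\qquad\varphi_j(t)=s_j|t-t_j|+\gamma_j.$$

The intervals $I_j=(t_j-r_j,t_j+r_j)$ are nested, and the two possible choices of $I_{j+1}$ are disjoint. Direct substitution shows that $\varphi_{j+1}\le\varphi_j$ outside $I_j$ and $\varphi_j\le\varphi_{j+1}$ on $I_{j+1}$. With $\gamma=\gamma_J+24^{-J}\le1$, define

$$f^-(z,w)=\max_{0\le j\le J}\{s_j|z-t_jw|+(\gamma_j-\gamma)w\},\qquad f^+=\max\{f^-,0\}.$$

Both functions are $\sqrt2$-Lipschitz. The origin minimizes $f^+$, so this instance must be accepted. The function $f^-$ is sublinear, and $f^-(t_J,1)=-24^{-J}$ with $|t_J|\le1$. All its subgradients therefore have norm at least $24^{-J}/\sqrt2>\Delta$, and this instance must be rejected.

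Let the oracle use the maximal term of lowest index, with the zero term last and a fixed rule at kinks. The *depth* of a call is the largest $j$ with $w>0$ and $z/w\in I_j$, and is $0$ if there is no such $j$. For $w\le0$ the term $j=0$ is nonnegative and maximal, because $\gamma_j\ge3/4\ge s_j|t_j|$ for $j\ge1$. Also $\varphi_J\ge\gamma$ outside $I_J$. Consequently a call of depth $j<J$ has the same answer for $f^+$ and $f^-$, and this answer depends only on $\sigma_1,\dots,\sigma_{j+1}$.

Choose $\sigma$ uniformly and run a test of cost $T$ on $f^-$. After a call of depth $j$, reveal the first $\min\{j+1,J\}$ signs. The unrevealed signs remain uniform, so a call reveals more than $i$ new signs with probability at most $2^{-i}$. The expected total number revealed is at most $2T$. By Markov's inequality, a call of depth $J$ occurs with probability at most $2T/J$. Without such a call the runs on $f^+$ and $f^-$ coincide. Hence $T\ge J/6$. □

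Theorems 3.1 and 3.2 prove Theorem 2.3(a), since the logarithmic term dominates when $\Lambda<512$.

### 3.3 Explicit Piecewise Affine Problems

The construction of Theorem 3.1 has an explicit counterpart. Here the dimension is part of the input, and the objective is a formula built from rational affine functions by sums and maxima.

**Theorem 3.3.** *Given a 3-CNF formula in $m$ variables and a rational $a\in(0,1]$, one can construct in polynomial time such a convex objective on $\mathbb R^{m+1}$ with the following property. Under the constraints $z_1,\dots,z_m\ge0$, we have $\mu(0)\le ma^4$ if the formula is satisfiable, and $\mu(0)\ge a^2$ otherwise.*

**Proof:** We may assume that no clause repeats a variable. Give a literal $\ell$ of the $i$-th variable the value $\ell(z)=z_i$ if it is positive and $\ell(z)=a^2-z_i$ if it is negated. With $t^+=\max\{t,0\}$ and $C$ ranging over the clauses, set

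$$V(z)=\max_C\Big(a^2-\sum_{\ell\in C}\ell(z)\Big)^+,\qquad h_2(z)=\sum_i(2z_i-a^2)^+,$$

$$h_1(z)=V(z)+\sum_i\big[z_i+2(z_i-a^2)^++2(-z_i)^+\big],$$

$$f(z,w)=\max\{h_1(z)+a\max\{w,-a\},\ h_2(z)\}.$$

Then $h_1(z)-h_2(z)=V(z)+\sum_i\operatorname{dist}(z_i,\{0,a^2\})$.

If $\xi\in\{0,1\}^m$ satisfies the formula, both terms of $f$ are active at $\hat x=(a^2\xi,0)$. Hence $(2\xi,0)\in\partial f(\hat x)$, and $(\hat x,2\xi,0)$ is a witness for $\epsilon=ma^4$.

Suppose the formula is unsatisfiable. Round any $z$ to a nearest point of $\{0,a^2\}^m$, and take a clause that the rounded point violates. The values at $z$ of its literals sum to at most $\sum_i\operatorname{dist}(z_i,\{0,a^2\})$. Hence $h_1-h_2\ge a^2$ everywhere, and $f$ equals its first term. Every subgradient at a point of norm less than $a$ then has $w$-component $a$, so $\mu(0)\ge a^2$. □

Taking $a$ to be a suitable inverse polynomial in $m$ shows that approximating $\mu$ within any constant factor is NP-hard. The same holds for distinguishing $\mu\le\epsilon$ from $\mu>\epsilon^\alpha$, for any fixed $\alpha\in(1/2,1)$.

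## 4 Matching Tests

We now assume the hypotheses of Theorem 2.3. The tests solve a family of convex subproblems. To avoid paying a logarithmic factor for each of them, we pass localization sets from coarse parameter values to fine ones.

### 4.1 Solving a Family of Convex Problems

In this subsection an *evaluation* of a convex function gives its value and one subgradient. The first lemma is a shallow-cut argument in the manner of [14].

**Lemma 4.1.** *Let $P\subset\mathbb R^d$ be a convex body, let $F:\mathbb R^d\to\mathbb R$ be convex, and put $S(\tau)=\{y\in P:F(y)\le\min_PF+\tau\}$ for $\tau>0$. Suppose we know a convex body $D$ with $S(\tau)\subset D\subset P$. With*

$$O\big(1+\log(\operatorname{vol}D/\operatorname{vol}S(\tau))\big)$$

*evaluations we can find an evaluated point of $S(C_d\tau)$, and a convex body $D'$ with $S(\tau)\subset D'\subset D$ and $\operatorname{vol}D'\le C_d\operatorname{vol}S(\tau)$. The constants depend only on $d$.*

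*If $F$ is $\Gamma$-Lipschitz on $P$ and $\operatorname{diam}P\le R$, then $O(\log(2+\Gamma R/\tau))$ evaluations suffice with $D=P$.*

**Proof:** Let $y^*$ minimize $F$ on $P$. Contracting toward $y^*$ gives

$$\operatorname{vol}S(s\tau)\le s^d\operatorname{vol}S(\tau)\qquad(s\ge1).\tag{1}$$

By John's theorem [11] there are a point $o$ and an origin-centered ellipsoid $E$ with $o+E\subset D\subset o+dE$. Let $v_1,\dots,v_d$ be the semi-axes of $E$. Evaluate $F$ at $o$ and at the points $o\pm v_i/2$.

Suppose two of these values differ by more than $\tau$. Let $y$ be the point of largest value and $\xi$ the subgradient returned there. Then $y\notin S(\tau)$, $\xi\ne0$, and $S(\tau)\subset\{z:\langle\xi,z-y\rangle\le0\}$. Intersect $D$ with this half-space and repeat. The cut removes half of $y+E/2\subset D$, and so at least the fraction $2^{-d-1}d^{-d}$ of the volume of $D$. This bounds the number of repetitions as claimed.

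Otherwise $F\le F(o)+\tau$ on the convex hull of the evaluated points. This hull contains $o+E_0$, where $E_0=E/(2\sqrt d)$. With $\kappa=2d^{3/2}$ we have $D\subset o+\kappa E_0$, so $z=o-(y^*-o)/\kappa$ lies in $o+E_0$. Since $(\kappa+1)o=\kappa z+y^*$, convexity gives $F(o)\le F(y^*)+\kappa\tau$. Hence $o+E_0\subset S((\kappa+1)\tau)$. By (1),

$$\operatorname{vol}D\le\kappa^d(\kappa+1)^d\operatorname{vol}S(\tau).$$

We return $o$ and $D'=D$. The last assertion follows from (1) and $P\subset S(\Gamma R)$. □

**Lemma 4.2.** *Let $P\subset\mathbb R^d$ be a convex body of diameter at most $R$. Let $F_\lambda$, $\lambda\in[-b,b]^q$, $q\ge1$, be convex functions on $\mathbb R^d$, with $F_0$ being $\Gamma$-Lipschitz on $P$. Put $e_\lambda(y)=(F_\lambda(y)-\min_PF_\lambda)^{1/2}$, and assume*

$$|e_\lambda(y)-e_{\lambda'}(y)|\le A\|\lambda-\lambda'\|_\infty\qquad(y\in P).$$

*For $t>0$, a total of $O((1+Ab/t)^q+\log(2+\Gamma R/t^2))$ evaluations produces a set $Y\subset P$ of $O((1+Ab/t)^q)$ evaluated points such that*

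1. *for every $\lambda$ there is $y\in Y$ with $e_\lambda(y)\le t$;*
2. *for every $y\in Y$ there is $\lambda$ with $e_\lambda(y)\le t$.*

*The constants depend only on $d$ and $q$.*

**Proof:** Increasing $A$ if necessary, assume $Ab\ge t$. Subdivide the parameter cube dyadically. A cube of level $j$ has half-side $b2^{-j}$; put $t_j=Ab2^{-j}$. For its center $\lambda$ we apply Lemma 4.1 to $F_\lambda$ with $\tau=t_j^2$. At level $0$ we take $D=P$, which costs $O(\log(2+\Gamma R/t^2))$ evaluations.

Write $T_\lambda(s)=\{y\in P:e_\lambda(y)\le s\}$. If $\lambda'$ is the center of a child of the cube centered at $\lambda$, then

$$T_{\lambda'}(t_{j+1})\subset T_\lambda(t_j)\subset T_{\lambda'}(3t_{j+1}).$$

The body $D'$ found for the parent is thus a valid starting body for the child. By (1) its volume is at most $9^dC_d\operatorname{vol}T_{\lambda'}(t_{j+1})$. Each child therefore costs $O(1)$ evaluations.

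Stop at the first level $J$ with $(\sqrt{C_d}+1)t_J\le t$, and let $Y$ consist of the points returned at that level. The point returned for a cube satisfies $e_\lambda\le t$ for every $\lambda$ in that cube. The total number of cubes is $O((Ab/t)^q)$. □

### 4.2 Proximal Points of the Lagrangian

Make one call at $0$, and define

$$\bar g(y)=g(y)-g(0),\qquad L(y,u)=f(y)+\langle u,\bar g(y)\rangle,\qquad U=5M^3,$$

$$\mathcal U=\{u\ge0:\|u\|_1\le U,\ \langle u,g(0)\rangle\ge-\epsilon\}.$$

The set $\mathcal U$ is known, compact and convex, and it contains $0$.

**Lemma 4.3.** *Every witness $(\hat x,u,v)$ for the level $\epsilon$ has $u\in\mathcal U$.*

**Proof:** We have $L(x^\circ,u)\ge L(\hat x,u)-\delta\|x^\circ-\hat x\|$. Moreover,

$$\langle u,\bar g(x^\circ)\rangle\le\epsilon-\|u\|_1/M,\qquad\langle u,\bar g(\hat x)\rangle\ge-M\delta\|u\|_1.$$

Hence $(1/M-M\delta)\|u\|_1\le(M+\delta)^2+\delta^2\le\frac52M^2$. Since $\delta\le1/(2M^2)$, this gives $\|u\|_1\le5M^3$. □

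For $\|c\|\le1$ and $u\in\mathcal U$, put

$$\Phi_{c,u}(y)=L(y,u)+\tfrac12\|y-c\|^2,\qquad p(c,u)=\arg\min_y\Phi_{c,u}(y).$$

We use the standard properties of this proximal map. It is continuous in $u$ and nonexpansive in $c$. We have $p=p(c,u)$ exactly when $c-p\in\partial_yL(p,u)$. In particular, all its values lie in the ball $B$ of radius $1+M(1+U)$ about $0$.

Let $\theta=(\Delta-\delta)/4$, which is of order $\Delta$ because $\epsilon'\ge K\epsilon$. Let $\mathcal C$ be a $\min\{\theta,\delta\}$-net of the ball $\|c\|\le2\delta$, contained in that ball, with $O(1)$ points.

**Lemma 4.4.** *Suppose that for every $c\in\mathcal C$ we know a finite set $Z_c$ such that*

*(i) each $z\in Z_c$ with $\|z\|\le\Delta$ is within $\theta$ of $p(c,u)$ for some $u\in\mathcal U$;*

*(ii) each $p(c,u)$ with $u\in\mathcal U$ and norm at most $2\delta$ is within $\theta$ of $Z_c$.*

*Then we obtain an $(\epsilon,\epsilon')$-test by accepting exactly when some $c\in\mathcal C$ and $z\in Z_c$ satisfy $\max\{\|z\|,\|c-z\|\}\le\Delta-\theta$.*

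**Proof:** If we accept, (i) gives $p=p(c,u)$ with $\|p\|\le\Delta$ and $\|c-p\|\le\Delta$. Then $(p,u,c-p)$ is a witness for the level $\epsilon'$.

Conversely, let $(\hat x,u,v)$ be a witness for the level $\epsilon$. By Lemma 4.3, $u\in\mathcal U$, and $\hat x=p(\hat x+v,u)$. Choose $c\in\mathcal C$ within $\min\{\theta,\delta\}$ of $\hat x+v$. Then $p(c,u)$ is within the same distance of $\hat x$, so (ii) supplies $z\in Z_c$ with $\|z-\hat x\|\le2\theta$. Thus $\|z\|\le\delta+2\theta$ and $\|c-z\|\le\delta+3\theta=\Delta-\theta$. □

### 4.3 Problems with Few Constraints

We parametrize the multipliers as in the proximal method of multipliers [15]. Near the iterate, $\bar g$ has size $O(\delta)$. A proximal weight $\delta$ on the multipliers therefore keeps the parameter bounded, and this choice produces the exponent $m/2$.

**Proof of Theorem 2.3(b):** Fix $c\in\mathcal C$. For $\lambda\in\mathbb R^m$ put

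$$\Psi_\lambda(y,u)=\Phi_{c,u}(y)+\delta\big(\langle\lambda,u\rangle-\tfrac12\|u\|^2\big),\qquad F_\lambda(y)=\max_{u\in\mathcal U}\Psi_\lambda(y,u).$$

One call evaluates $F_\lambda$. The function $\Psi_\lambda$ is $1$-strongly convex in $y$ and $\delta$-strongly concave in $u$. It has a unique saddle point $(p_\lambda,u_\lambda)$ on $\mathbb R^n\times\mathcal U$, and $p_\lambda=p(c,u_\lambda)\in B$ minimizes $F_\lambda$. With $P=B$ and $e_\lambda$ as in Lemma 4.2,

$$\|y-p_\lambda\|\le\sqrt2\,e_\lambda(y).\tag{2}$$

Fix $y$, and let $u_y$ maximize $\Psi_\lambda(y,\cdot)$ on $\mathcal U$. Strong concavity gives

$$\Psi_\lambda(y,u)\le F_\lambda(y)-\tfrac\delta2\|u-u_y\|^2\qquad(u\in\mathcal U).\tag{3}$$

Since $\Psi_\lambda(y,u_\lambda)\ge\min F_\lambda$, it follows that $\frac\delta2\|u_y-u_\lambda\|^2\le e_\lambda(y)^2$. For any $\nu\in\mathbb R^m$, adding $\delta\langle\nu,u\rangle$ to (3) and maximizing gives

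$$F_{\lambda+\nu}(y)\le F_\lambda(y)+\delta\langle\nu,u_y\rangle+\tfrac\delta2\|\nu\|^2.$$

Fixing $u=u_\lambda$ gives $\min F_{\lambda+\nu}\ge\min F_\lambda+\delta\langle\nu,u_\lambda\rangle$. Subtracting, we obtain

$$e_{\lambda+\nu}(y)^2\le\big(e_\lambda(y)+\sqrt{\delta/2}\,\|\nu\|\big)^2.$$

By symmetry in the two parameters, Lemma 4.2 applies with $q=m$ and $A=\sqrt{m\delta/2}$. Take $b=U+2M$ and $t=\theta/\sqrt2$, and let $Z_c$ be the resulting set. As $F_0$ is $O(1)$-Lipschitz on $B$, the cost is

$$O\big((1+\sqrt\delta/\Delta)^m+\log(1/\Delta)\big)=O\big(\Lambda^{m/2}+\log(1/\epsilon')\big).$$

Condition (i) of Lemma 4.4 follows from (2). For (ii), let $p=p(c,u)$ with $\|p\|\le2\delta$, and set $\lambda=u-\bar g(p)/\delta$. Then $\|\lambda\|_\infty\le b$, and the gradient of $\Psi_\lambda(p,\cdot)$ vanishes at $u$. Thus $(p,u)$ is the saddle point of $\Psi_\lambda$, and (2) again applies. □

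### 4.4 Problems with Many Constraints

When $m\ge n$ it is cheaper to sample hyperplanes than multipliers. One sample serves all the Lagrangians at once.

**Lemma 4.5.** *Let $0<r\le1$ and $\tau>0$. Let $P$ be the section of $[-r,r]^n$ by a hyperplane $y_i=s$, where $|s|\le r$. With $O((1+r/\tau)^{(n-1)/2})$ calls we can find a set $Y\subset P$ of queried points such that*

$$\min_Y\Phi_{c,u}\le\min_P\Phi_{c,u}+\tau\qquad\text{for all }\|c\|\le1,\ u\in\mathcal U.$$

**Proof:** Let $h=f+U\sum_jg_j+\frac12\|\cdot\|^2$. For $\lambda\in\mathbb R^n$ with $\lambda_i=0$, define on the hyperplane

$$F_\lambda(y)=h(y)+\|y\|^2/(2r)-\langle\lambda,y\rangle.$$

If $p$ minimizes $F_\lambda$ on $P$, strong convexity gives $\|y-p\|^2\le2r\,e_\lambda(y)^2$ for $y\in P$. It also gives

$$\min_PF_{\lambda+\nu}\ge F_\lambda(p)-\langle\nu,p\rangle-\tfrac r2\|\nu\|^2.$$

Together these imply $e_{\lambda+\nu}(y)\le e_\lambda(y)+\sqrt{r/2}\,\|\nu\|$. Apply Lemma 4.2 with $d=q=n-1$, $A=\sqrt{nr/2}$, $b=mUM+2$ and $t=\sqrt\tau$. Here $\Gamma=O(1)$ and $R=O(r)$, so the cost is as stated.

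Given $c$ and $u$, let $y^*$ minimize $\Phi_{c,u}$ on $P$. The function $h-\Phi_{c,u}$ is convex and $(mUM+1)$-Lipschitz. Take a subgradient of $h-\Phi_{c,u}+\|\cdot\|^2/(2r)$ at $y^*$, set its $i$-th coordinate to zero, and call it $\lambda$. Then $\|\lambda\|_\infty\le b$, and $y^*$ minimizes $F_\lambda-\Phi_{c,u}$ on $P$. Hence $y^*$ also minimizes $F_\lambda$ on $P$, and

$$\Phi_{c,u}(y)-\Phi_{c,u}(y^*)\le e_\lambda(y)^2\qquad(y\in P).$$

The right side is at most $\tau$ for some $y\in Y$. □

**Proof of Theorem 2.3(c):** Take $r=2\Delta$. Choose an equally spaced grid in $[-r,r]$ that includes the endpoints, has $O(1)$ points, and has spacing $\eta\le\theta/(2\sqrt n)$. Apply Lemma 4.5 with $\tau=\eta^2/2$ to every section $y_i=s$ with $s$ in the grid, obtaining sets $Y_{i,s}$. This costs $O(\Delta^{-(n-1)/2})$ calls.

For $c\in\mathcal C$ and $u\in\mathcal U$, let $z_i$ be a grid value $s$ that minimizes $\min_{Y_{i,s}}\Phi_{c,u}$. This defines a point $z=z(c,u)$ without further calls. Let $Z_c$ be the finite set of these points as $u$ varies.

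Let $\tilde p$ minimize $\Phi_{c,u}$ on $[-r,r]^n$. The minimum $\phi(s)$ of $\Phi_{c,u}$ on the section $y_i=s$ is $1$-strongly convex in $s$ and is least at $\tilde p_i$. Among the grid values between $\tilde p_i$ and $z_i$, let $s'$ be the closest to $\tilde p_i$. Then

$$\phi(s')+\tfrac12(z_i-s')^2\le\phi(z_i)\le\phi(s')+\tau.$$

So $|z_i-\tilde p_i|\le2\eta$ for each $i$, and $\|z-\tilde p\|\le\theta$.

If $\|z\|\le\Delta$, then $\tilde p$ is interior to the cube and hence equals $p(c,u)$. If $\|p(c,u)\|\le2\delta$, then $p(c,u)$ lies in the cube and again equals $\tilde p$. Both conditions of Lemma 4.4 hold. □

**Proof of Theorem 2.3(d):** If $\Delta<6\sqrt n\,\delta$, then $1/\Delta=O(\Lambda)$ and part (c) suffices. Otherwise put $r=3\delta$ and $\tau=\Delta^2/16$, and abbreviate $\Phi_u=\Phi_{0,u}$.

Let $Y$ be the union of the sets given by Lemma 4.5 for the $2n$ facets of $[-r,r]^n$. Add one point that minimizes $\Phi_0$ on this cube to within $\tau$, found by Lemma 4.1. Then $|Y|=O((1+\Lambda)^{(n-1)/2})$. For $y\in Y$, the minimax theorem gives

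$$W(y):=\min_{u\in\mathcal U}\big[\Phi_u(y)-\min\Phi_u\big]=-\min_{z\in B}\max_{u\in\mathcal U}\big[\Phi_u(z)-\Phi_u(y)\big].$$

The function minimized on the right is convex and $O(1)$-Lipschitz on $B$, and one call evaluates it. Lemma 4.1 thus gives an estimate $\widetilde W(y)\in[W(y)-\tau,W(y)]$ in $O(\log(1/\epsilon'))$ calls. We accept exactly when $\widetilde W(y)\le\tau$ for some $y\in Y$.

If we accept, then $W(y)\le2\tau$. By strong convexity, some $p=p(0,u)$ with $u\in\mathcal U$ satisfies $\|y-p\|\le\Delta/2$. Since $\|y\|\le3\sqrt n\,\delta\le\Delta/2$, the triple $(p,u,-p)$ is a witness for the level $\epsilon'$.

Conversely, let $(\hat x,u,v)$ be a witness for the level $\epsilon$. Nonexpansiveness gives $\|p(0,u)-\hat x\|\le\|\hat x+v\|\le2\delta$, so $p(0,u)$ lies in the cube. If $p(0,0)$ lies in the cube too, the added point has $W\le\tau$. If not, the continuous path $s\mapsto p(0,su)$, $0\le s\le1$, meets a facet, and Lemma 4.5 gives $y\in Y$ with $W(y)\le\tau$. In both cases we accept. □

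**Remark 1.** The polynomial cost comes from imposing slackness at $x$ while taking subgradients at $\hat x$. Suppose instead that $\hat x$ must be feasible with $u_ig_i(\hat x)=0$ for all $i$, as in [6, Theorem 3.8]. Under Slater's condition the requirement becomes $v\in\partial f(\hat x)+N(\hat x)$, where $N$ is the normal cone of the feasible set. Lemma 4.4 then holds with $p(c,u)$ replaced by the single minimizer of $f+\frac12\|\cdot-c\|^2$ on the feasible set. On $\mathcal P$ this problem has an exact penalty with a bounded coefficient, so Lemma 4.1 locates its solution to within $\theta$. This variant can therefore be tested with $O(\log(1/\epsilon'))$ calls.

## 5 Comparison with Earlier Work

Later proximity measures for multi-objective problems [3, 7] are computed from gradients at the iterate. Like the smooth measure of [6], they involve no search for $\hat x$, and our lower bounds do not concern them.

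The closest work on testing is that of Tian and So. They show that Goldstein stationarity of non-convex Lipschitz functions has no finite deterministic test with a local oracle [16, Theorem 2.7]. Their proof, like that of Theorem 3.1, alters a function where it has not been queried. In [17] they prove that testing stationarity of non-convex piecewise affine functions is NP-hard. They also give a procedure that certifies near-stationarity once the iterate is close enough to a stationary point. Those hardness results rest on non-convexity, whereas all data here are convex.

Kornowski and Shamir [12] give lower bounds for *finding* near-stationary points. Ding and Yuan [4] do so for constrained Goldstein stationary and KKT points. These bounds use large dimension, while Theorem 2.3 already separates testing from finding with two variables and one constraint. We know of no earlier bounds on the oracle complexity of testing Definition 2.1.

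Several ingredients are classical. The packing of disjoint caps in Theorem 3.1, and the exponent of one half per dimension, go back to Dudley [5] and Bronshtein [2]. The parametrization by proximal points is Minty's [13]. Grids of size $\tau^{-1/2}$ for one-parameter solution paths appear in Giesen et al. [8]. The rounding in Lemma 4.1 follows the shallow-cut method [9, 14], and the function $H$ is Huber's [10].

## 6 Conclusions

For convex Lipschitz problems with a uniform Slater condition and fixed $n\ge2$, $m\ge1$, checking the non-smooth termination condition of [6] to within a fixed factor costs $\Theta(\epsilon^{-\min\{m,n-1\}/4})$ first-order calls. A test of logarithmic cost is available if it need only reject points whose measure exceeds $\sqrt\epsilon$, and the exponent $1/2$ cannot be raised. Moving the slackness condition to a feasible nearby point also restores logarithmic cost.

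Our upper bounds count oracle calls only, and their constants depend on the dimension. One logarithmic factor remains between the bounds when $m\ge n$ and $\epsilon'/\epsilon$ is unbounded. We do not know whether it can be removed.
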